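# Nearly sharp dimension dependence of sup-norm walk-on-spheres approximations under the exterior ball condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the walk-on-spheres estimator of Beznea, Cîmpean, Lupaşcu-Stamate, Popescu and Zarnescu for the Poisson problem in $\mathbb R^d$. It averages $N$ walks of $M$ steps and uses the same random directions at every starting point. We take exact distances to the boundary as radii and measure the expected sup-norm error.

Our first and main goal is a lower bound. For every large $d$ we construct a domain in the unit ball, with exterior balls of radius one, on which the error for the boundary data $|x|^2$ is at least $c(\log d)^{-2}\min\{1,d/\sqrt N\}$, whatever $M$ is. The error is also at least $1/4$ unless $M\ge cd^2/\log^2d$.

Our second goal is to show that this example is extremal up to logarithms. For bounded Hölder data on domains of bounded diameter with unit exterior balls, accuracy $\gamma$ is reached with $O(d^2\log(1/\gamma)/\log^2d)$ steps and $O(d^2\gamma^{-2}\log^2d)$ samples. Finally, in each fixed dimension $d\ge3$ and for each $M$, we give a smooth domain on which the error for linear data is at least $c_d\min\{1,\sqrt{M/N}\}$.

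## 1. Introduction

Monte Carlo methods compute one value of a bounded harmonic function with a number of samples that does not depend on the dimension. Computing the whole function from one set of samples is harder, because the point where the error is largest may depend on the samples.

Beznea, Cîmpean, Lupaşcu-Stamate, Popescu and Zarnescu [3] proved that the walk on spheres (WoS) does this at polynomial cost on domains with a uniform exterior ball condition. Their experiments suggested that far fewer samples may be needed than their theorem requires. We determine how far their bounds can be lowered on this class of domains.

### 1.1. A short technical description of the results

Let $D\subset\mathbb R^d$ be bounded and open, and let $u$ solve
$$\tfrac12\Delta u=-f\ \text{ in }D,\qquad u=g\ \text{ on }\partial D,$$
where $f,g$ are given on $\overline D$. Put $r(x)=\operatorname{dist}(x,\partial D)$. With independent uniform unit vectors $U_n$, common to all $x$, set
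$$X_0^x=x,\qquad X_{n+1}^x=X_n^x+r(X_n^x)U_{n+1},$$
$$\xi_M(x)=g(X_M^x)+\frac1d\sum_{n<M}r(X_n^x)^2f\big(X_n^x+r(X_n^x)Y\big).$$
Here $Y$ is independent of the directions, and its density is the normalized Green function of the unit ball with pole $0$. Let $u_M=\mathbb E\xi_M$, and let $u_M^N$ be the average of $N$ independent copies of the function $\xi_M$. This is the estimator of [3] with the exact distance.

We say that $D$ has *unit exterior balls* if every point of $\partial D$ lies on the boundary of an open unit ball disjoint from $D$. Any other exterior radius reduces to this one by scaling.

**Theorem (Part I; see Theorem 2.8).** *For every large $d$ there is a domain $D\subset B(0,1)$ with unit exterior balls such that, for $f=0$, $g(x)=|x|^2$ and all $M,N\ge1$,*
$$\mathbb E\sup_D|u-u_M^N|\ge\frac{c}{\log^2d}\min\Big\{1,\frac d{\sqrt N}\Big\},$$
*with $c>0$ absolute. If $M\le d^2/(1000\log^2d)$, the left side is at least $1/4$.*

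**Theorem (Part II; see Theorem 2.11).** *Let $d\ge4$, let $D$ have unit exterior balls, and let $f,g$ be $\alpha$-Hölder. Then*
$$\mathbb E\sup_D|u-u_M^N|\le C\Big(e^{-cM\log^2d/d^2}+d\sqrt{\frac{\log d}N}+\frac{d^2\log^2d+M}N\Big).$$
*The constants depend only on $\alpha$ and on a bound for the diameter of $D$ and the Hölder norms of $f,g$.*

**Theorem (Part III; see Theorem 2.13).** *For every $d\ge3$ and $M\ge1$ there is a smooth domain $D\subset B(0,1)$ on which, for $f=0$, $g(x)=x_1$ and all $N$, the expected sup-norm error is at least $c_d\min\{1,\sqrt{M/N}\}$.*

**Remark 1.1.**

(i) Under the exterior ball condition, [3, Corollary 2.28 and Remark 2.29] state $M=O(d^2\gamma^{-4/\alpha}\log(1/\gamma))$ and, at fixed accuracy $\gamma$, $N=O(d^4)$. For $f=0$ their condition on $N$ is of order $dM/\gamma^2$, hence cubic in $d$. By Parts I and II, the power $d^2$ in $M$ cannot be lowered, while the power of $1/\gamma$ can be removed. The optimal $N$ is $d^2/\gamma^2$ up to powers of $\log d$, for $\gamma<c/\log^2d$.

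(ii) In Part I, the standard deviation of $u_M^N$ at any given point is at most $1/(2\sqrt N)$. The factor $d$ is entirely the cost of uniformity.

(iii) In Part III there is no bias, since $u_M=u$. The factor $\sqrt M$ in the stochastic term of [3, Theorem 2.26] therefore cannot be improved for arbitrary domains.

(iv) The lower bounds concern this estimator, not arbitrary algorithms or neural networks. The bound on $M$ also holds for all the modified distances allowed in [3]. The bounds on $N$ are proved for the exact distance only.

### 1.2. On earlier work

**Uniform approximation.** The WoS goes back to Muller [11]. Grohs and Herrmann [7] used it to build neural network approximations in $L^2$ on convex domains. The sup-norm theory, with a deterministic number of steps, is due to [3]. It combines the pathwise Lipschitz bound $2^M$ with a union bound over a fine grid. Kleinberg and Kruse [8] extended this method to equations with drift and killing on convex domains. These are all upper bounds, and we know of no earlier dimension-dependent lower bound for the uniform sampling error.

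**The number of steps.** Binder and Braverman [4] found the sharp dependence on the width of the stopping shell in terms of the thickness of the boundary. Their constants depend on $d$. We borrow from their examples the idea of slowing the walk by perforating the domain.

**Common noise.** Studying a random flow through the distance between two trajectories is classical [1, 10]. See [5] for reflected Brownian motions in domains with holes. Our example is also guided by the principle that unusually concentrated random extrema have unstable optimizers [6].

### 1.3. Our contribution

**A domain that slows and separates walks.** We remove a sparse Poisson cloud of unit balls from an ellipsoid. Brownian motion from a suitable region rarely hits them, but every point lies within $O(\log d/d)$ of one. The nearest ball changes often, which makes nearby walks separate exponentially. This produces $\exp(cd^2/\log^2d)$ starting points whose outputs differ appreciably. The ellipsoid converts separation of the walks into a difference of bounded Lipschitz boundary values.

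**A matching stability estimate.** With unit exterior balls and bounded diameter, the whole trajectory is Hölder continuous in mean square in its starting point, with exponent of order $1/(d\log d)$. This replaces the bound $2^M$ in the leading term of the error.

### 1.4. Organization

Section 2 contains the statements. Subsection 2.1 collects four tools, Subsection 2.2 presents the main example, Subsection 2.3 gives the upper bounds, and Subsection 2.4 treats fixed dimensions. All proofs are in Section 3.

## 2. Presentation of the results

We write $L=\log d$. The letter $G$ denotes a standard Gaussian vector, $U$ a uniform unit vector, and $P$ the transition operator of the walk. The constants $c,C>0$ may change between occurrences, and they are absolute unless stated otherwise.

### 2.1. Two walks with common directions

Realize the $U_n$ as the exit points from the unit ball of independent Brownian motions started at $0$. Let $\mathcal F_n$ be generated by the first $n$ stopped paths. For given $x$, rescaling and concatenating these paths gives a Brownian motion $W$ and stopping times $\tau_n$ such that $X_n^x=x+W(\tau_n)$. The $\tau_n$ increase to the exit time $\tau^x$ of $x+W$ from $D$, after which we continue $W$ independently. Thus $X_n^x\to X_\infty^x\in\partial D$, and $u=\mathbb E\xi_\infty$ by [3, Corollary 2.10].

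For distinct $x,y$ we write
$$X_n=X_n^x,\quad X_n'=X_n^y,\quad z=y-x,\quad Z_n=X_n'-X_n,\quad \delta_n=r(X_n')-r(X_n).$$
Then $Z_n\neq0$ almost surely, and
$$Z_{n+1}=Z_n+\delta_nU_{n+1},\qquad|\delta_n|\le|Z_n|.\tag{2.1}$$
For every stopping time $T\le\infty$,
$$\mathbb E|X_T-x|^2=\mathbb E\sum_{n<T}r(X_n)^2=d\,\mathbb E\tau_T,\qquad\mathbb E|Z_T-z|^2=\mathbb E\sum_{n<T}\delta_n^2.\tag{2.2}$$
Each coordinate carries the fraction $1/d$ of these mean squares. First coordinates are denoted $X_{n,1}$, $Z_{n,1}$, and so on.

The first tool is a local norm in the spirit of the Hilbert metric. Let $A\subset\mathbb R^d$ be closed and nonempty, and put $q=\operatorname{dist}(\cdot,A)^2$. For $p\in\mathbb R^d$, $\sigma>0$ and $a\in A$, define
$$h_a(w)=|p+w-a|^2-q(p)+\sigma,\qquad\|w\|_{p,\sigma}=\max\Big\{\frac{|w|}{\sqrt\sigma},\ \sup_{a\in A}\frac{2|\langle w,p-a\rangle|}{h_a(0)}\Big\}.$$

**Lemma 2.1.** *If $\|w\|_{p,\sigma},\|w'\|_{p,\sigma}\le1/2$ and $\eta=\|w-w'\|_{p,\sigma}$, then*
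$$h_a(w)\ge\sigma/2,\qquad|h_a(w')-h_a(w)|\le4\eta\,h_a(w),\qquad|q(p+w')-q(p+w)|\le8\sigma\eta.$$

**Lemma 2.2.** *Let $\|\cdot\|$ be a norm, $\ell=\mathbb E\|G\|$, and $(\rho_n)$ a real adapted sequence. For $v,\theta,t>0$,*
$$\mathbb P\Big(\exists n:\ \sum_{k<n}\rho_k^2\le v,\ \Big\|\sum_{k<n}\rho_kU_{k+1}\Big\|\ge\theta\Big)\le\frac{2\ell}\theta\sqrt{\frac vd},\qquad\mathbb P\Big(\sup_{s\le t}\|W(s)\|\ge\theta\Big)\le\frac{\ell\sqrt t}\theta.$$

**Lemma 2.3.** *If $d\ge3$, $z\ne0$ and $|\delta|\le|z|$, then $\mathbb E\log|z+\delta U|\ge\log|z|+\delta^2/(24|z|^2)$.*

**Lemma 2.4.** *Let $S$ be finite with $\log|S|\ge H\ge1$. Let $\xi^i:S\to[-1,1]$ be i.i.d. random functions such that $\operatorname{Var}(\xi^1(x)-\xi^1(y))\ge\varepsilon^2$ for all $x\ne y$, where $0<\varepsilon\le1$. Then, for every deterministic $v:S\to\mathbb R$,*
$$\mathbb E\max_S\Big|v-\frac1N\sum_{i\le N}\xi^i\Big|\ge c\min\{\varepsilon\sqrt{H/N},\ \varepsilon^2\}.$$

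Proofs in Subsection 3.1.

### 2.2. A perforated ellipsoid

In this subsection $d$ is larger than an absolute constant. Set
$$\bar r=\frac{10L}d,\qquad t_0=\frac{400L}{d^2},\qquad s_0=d^{10/d},\qquad x_*=\frac{e_1}{2\sqrt d},\qquad F=\overline B(x_*,d^{-2}),\qquad p_0=\frac{e^{-9}}{100}.$$
Note that $s_0=1+(10+o(1))L/d$.

Fix a finite set $A$, points $x,y$ and a unit vector $\mathbf e$. For $m\in[0,1]$, call $w\in\mathbb R^d$ *$m$-favourable* if some $a\in A$ satisfies
$$|x+w-a|^2\le s_0+\frac md,\qquad\langle x+w-a,\mathbf e\rangle\ge\frac{2-m}{\sqrt d},\qquad|y+w-b|^2>s_0+\frac{4-m}d\quad\forall b\in A\setminus\{a\}.$$
The parameter $m$ leaves room for perturbations.

**Proposition 2.5.** *There is a finite set $A\subset B(0,4)$ such that, with $q=\operatorname{dist}(\cdot,A)^2$, the following hold for all $x,y\in\overline B(0,1)$.*

1. *$q(x)\le1+20L/d$.*
2. *If $\sigma\ge40L/d$, then $\mathbb E\|G\|_{x,\sigma}\le C_0\sqrt{d/\sigma}$, with $C_0$ absolute.*
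3. *If $q(x),q(y)\ge1$, $|\mathbf e|=1$ and $t\in[t_0,2t_0]$, then $\sqrt t\,G$ is $\frac12$-favourable with probability at least $p_0$.*
4. *If $x\in F$, then $q(x)>1$, and Brownian motion from $x$ meets $\{q\le1\}$ before leaving $B(0,1)$ with probability at most $1/d$.*

Let $\mathcal E=\{x:|x|^2+dx_1^2<1\}$, and let $D$ be the component of $\mathcal E\cap\{q>1\}$ containing $F$. Every point of $\partial D$ lies on the convex surface $\partial\mathcal E$ or on a sphere $\partial B(a,1)$ with $a\in A$. Hence $D$ has unit exterior balls. By property 1, $r\le\bar r$ on $D$. The set
$$\mathcal K=\{x:\ |x|\le1/4,\ |\sqrt d\,x_1-1/2|\le1/4\}$$
is at distance at least $c/\sqrt d>\bar r$ from $\partial\mathcal E$. Therefore $r=\sqrt q-1$ on $\mathcal K\cap\overline D$.

We measure the separation of two walks in $D$ by
$$\zeta(z)=\min\{|z|,d^{-1/2}\},\qquad I_n=\sum_{k<n}\frac{\delta_k^2}{\zeta(Z_k)^2}.$$

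**Lemma 2.6.** *Let $x\ne y$ be in $\overline D$, and let $\nu=\inf\{n:\tau_n\ge2t_0\}$. With probability at least $p_0/8$, one of the following occurs: $\nu=\infty$; one of the two walks is outside $\mathcal K$ at a time $n<\nu$; or $I_\nu\ge c/L$.*

The polynomial
$$u_0(x)=\tfrac12\big(1+|x|^2-dx_1^2\big)$$
is harmonic and equals $|x|^2$ on $\partial\mathcal E$. On $\overline{\mathcal E}$ it satisfies $0\le u_0-|x|^2\le1/2$.

**Proposition 2.7.** *If $x,y\in F$ and $|x-y|\ge e^{-cd/L^2}$, then*
$$\operatorname{Var}\big(u_0(X_\infty^y)-u_0(X_\infty^x)\big)\ge c/L^2.$$

**Theorem 2.8.** *On this domain, with $f=0$ and $g(x)=|x|^2$:*

1. *If $M\le d^2/(1000L^2)$, then $u(x_*)-u_M(x_*)\ge1/4$. This remains true if the walk uses any measurable radius $0\le\widetilde r\le r$.*
2. *For all $M,N\ge1$, we have $\mathbb E\sup_F|u-u_M^N|\ge cL^{-2}\min\{1,d/\sqrt N\}$.*

Proofs in Subsection 3.2.

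### 2.3. Upper bounds under the exterior ball condition

Fix $\alpha\in(0,1]$ and $\Lambda\ge2$. For $d\ge4$, let $\mathcal C_d$ be the class of problems $(D,f,g)$ such that $D$ has unit exterior balls and
$$\operatorname{diam}D,\ |f|_\infty,\ |g|_\infty,\ |f|_\alpha,\ |g|_\alpha\le\Lambda.$$
Here $|\cdot|_\alpha$ is the Hölder seminorm on $\overline D$. The example above belongs to $\mathcal C_d$. In this subsection the problem is any member of $\mathcal C_d$, and constants depend only on $\alpha,\Lambda$.

The first of the following functions modifies the Lyapunov function $\sqrt r$ of [3, Proposition 2.16]:
$$V_1=\sqrt{1-(1+r)^{2-d}},\qquad V_2(x)=d\,\mathbb E\tau^x.$$

**Lemma 2.9.** *We have $PV_2=V_2-r^2$, $\ V_2\le CV_1^2$, and $PV_1\le(1-ce^{-4dr}/d)V_1$.*

**Proposition 2.10.** *For $x,y\in D$, we have $\mathbb E\sup_n|X_n^x-X_n^y|^2\le C|x-y|^{c/(dL)}$.*

**Theorem 2.11.** *For all $M,N\ge1$,*
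$$\sup_D|u-u_M|\le Ce^{-cML^2/d^2},\qquad\mathbb E\sup_D|u_M-u_M^N|\le C\Big(d\sqrt{\frac LN}+\frac{d^2L^2+M}N\Big).$$

Proofs in Subsection 3.3.

Consider the pairs $(M,N)$ for which $\mathbb E\sup_D|u-u_M^N|\le\gamma$ throughout $\mathcal C_d$. Let $M_d(\gamma)$ and $N_d(\gamma)$ be the least values of $M$ and of $N$ occurring in such pairs. Theorems 2.8 and 2.11 give the following at once.

**Corollary 2.12.** *For large $d$,*
$$c\,\frac{d^2}{L^2}\le M_d(\gamma)\le C\,\frac{d^2}{L^2}\log\frac1\gamma\qquad(0<\gamma<1/4),$$
$$c\,\frac{d^2}{\gamma^2L^4}\le N_d(\gamma)\le C\,\frac{d^2L^2}{\gamma^2}\qquad(0<\gamma<c/L^2).$$
*For every $\gamma<1/4$, a single pair achieves both upper bounds.*

### 2.4. Arbitrary domains in a fixed dimension

**Theorem 2.13.** *Let $d\ge3$. There is $c_d>0$ such that, for every $M\ge1$, some smooth domain $D\subset B(0,1)$ satisfies, with $f=0$ and $g(x)=x_1$,*
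$$\mathbb E\sup_D|u-u_M^N|\ge c_d\min\{1,\sqrt{M/N}\}\qquad\text{for all }N\ge1.$$

Proof in Subsection 3.4.

## 3. Proofs of the results

### 3.1. Proofs for Subsection 2.1

***Proof of Lemma 2.1.*** We have $h_a(w)=h_a(0)+2\langle w,p-a\rangle+|w|^2$ and $\inf_ah_a(0)=\sigma$. Hence $h_a(0)/2\le h_a(w)\le2h_a(0)$, and
$$|h_a(w')-h_a(w)|\le\eta h_a(0)+\eta\sigma\le4\eta h_a(w).$$
Since $\inf_ah_a(w)\le2\sigma$, taking infima gives $q(p+w')-q(p+w)\le8\sigma\eta$. Now exchange $w$ and $w'$. ∎

***Proof of Lemma 2.2.*** Let $m_d=\mathbb E|G|\ge\sqrt d/2$ and $\Psi(w,s)=\mathbb E\|w+\sqrt s\,G/m_d\|\ge\|w\|$. The conditional mean of $G/m_d$ given $G/|G|$ is $G/|G|$. Jensen's inequality therefore gives
$$\mathbb E\Psi(w+\rho U,s-\rho^2)\le\Psi(w,s)\qquad(\rho^2\le s).$$
So the process $\Psi(\sum_{k<n}\rho_kU_{k+1},\,v-\sum_{k<n}\rho_k^2)$, stopped at the first $n$ with $\sum_{k\le n}\rho_k^2>v$, is a nonnegative supermartingale. It starts from $\ell\sqrt v/m_d$, and the maximal inequality gives the first bound. The second is Doob's inequality for $\|W\|$. ∎

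***Proof of Lemma 2.3.*** On $B(z,|z|)$ we have $\Delta\log|w|=(d-2)/|w|^2\ge(d-2)/(4|z|^2)$. For $|\delta|<|z|$, the spherical mean thus exceeds $\log|z|$ by at least $\delta^2(d-2)/(8d|z|^2)\ge\delta^2/(24|z|^2)$. Spherical means of the subharmonic function $\log|w|$ increase with the radius, which covers $|\delta|=|z|$. ∎

***Proof of Lemma 2.4.*** We use Talagrand's minoration ([12]; see [2, Theorem 2.7]). If $t_1,\dots,t_m\in\mathbb R^N$ have mutual Euclidean distances at least $a$ and coordinates bounded by $b$ in absolute value, then for independent random signs $\epsilon_i$,
$$\mathbb E\max_l\sum_i\epsilon_it_{l,i}\ge c\min\{a\sqrt{\log m},\,a^2/b\}.$$

Let $\eta^i=\xi^i-\widetilde\xi^i$, where the $\widetilde\xi^i$ are independent copies, and let $E_N=\mathbb E\max_S|N^{-1}\sum_{i\le N}\eta^i|$. The quantity to be bounded is at least $E_N/2$.

Suppose first that $N\varepsilon^2\ge256$. For $x\ne y$, the variables $(\eta^i(x)-\eta^i(y))^2$ lie in $[0,16]$ and have mean at least $2\varepsilon^2$. By Chernoff's bound, their sum is below $N\varepsilon^2$ with probability at most $e^{-N\varepsilon^2/64}$. Select $m=\lfloor\exp\min\{H,N\varepsilon^2/256\}\rfloor$ points of $S$. With probability at least $1/2$, the corresponding vectors $(\eta^i(x))_{i\le N}$ are $\varepsilon\sqrt N$-separated. The $\eta^i$ are symmetric, so we may insert random signs and apply the minoration conditionally, with $b=2$. This gives the assertion.

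By exchangeability and Jensen's inequality, $E_N$ is nonincreasing in $N$. For smaller $N$ we therefore have $E_N\ge E_{\lceil256/\varepsilon^2\rceil}\ge c\varepsilon^2$. ∎

### 3.2. Proofs for Subsection 2.2

***Proof of Proposition 2.5.*** Let $A$ be a Poisson process on $B(0,4)$ with intensity $\mu(da)=d^{-5}|B(0,1)|^{-1}da$. A ball of squared radius $s$ inside $B(0,4)$ has measure $d^{-5}s^{d/2}$, which equals $1$ for $s=s_0$. We show that each property holds with probability $1-o(1)$. All nets below have mesh $d^{-3}$ and hence $e^{O(dL)}$ elements.

*Property 1.* The ball of squared radius $1+19L/d$ about a net point has measure at least $d^4$. It is empty with probability at most $e^{-d^4}$, and a union bound concludes.

*Property 2.* Let $j\ge1$ be an integer. The number of centres within squared distance $1+(j+1)/d$ of a net point has mean at most $d^{-5}e^j$. By the Poisson tail bound, it exceeds $d^2e^j$ with probability at most $\exp(-d^2e^j)$. So with probability $1-o(1)$,
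$$\#\{a\in A:|x-a|^2\le1+j/d\}\le d^2e^j\qquad(|x|\le1,\ j\ge1).\tag{3.1}$$
Order the centres $a_1,a_2,\dots$ by distance from $x$, and take $p=x$ in the definition of $h_a$. We claim that $h_{a_i}(0)\ge\max\{\sigma,(\log i)/d\}$. This is clear if $\log i\le3L$. Otherwise apply (3.1) with $j=\lceil\log i-2L\rceil-1$. Together with property 1, it gives $h_{a_i}(0)\ge(j+20L)/d\ge(\log i)/d$.

It follows that
$$\|G\|_{x,\sigma}\le\frac{|G|}{\sqrt\sigma}+10\sqrt{\frac d\sigma}\,\max_i\frac{|g_i|}{\sqrt{1\vee\log i}}$$
for some standard normal variables $g_i$. By a union bound, the last maximum has bounded expectation.

*Property 3.* Fix $(x,y,\mathbf e,\sqrt t)$ in a net. Let $O=\{b:|x-b|^2\wedge|y-b|^2\ge1-1/d\}$, so that $\mu(O^c)\le2d^{-5}$. Define
$$\Phi(A)=\mathbb P_G\big(|G|\le2\sqrt d,\ \sqrt t\,G\text{ is $0$-favourable for the set }A\cap O\big).$$
Whether $w$ is $0$-favourable depends only on the centres in $S(w)$, where
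$$S_0(w)=\{a:|x+w-a|^2\le s_0,\ \langle x+w-a,\mathbf e\rangle\ge2/\sqrt d\},$$
$$S(w)=S_0(w)\cup\{b:|y+w-b|^2\le s_0+4/d\}.$$
We have $\mu(S(w))\le1+e^2<9$. For $|w|\le1$, the measure $\mu(S_0(w))$ does not depend on $w$ and tends to $\mathbb P(g_1\ge2)>0.022$. The vector $w$ is $0$-favourable for $A\cap O$ whenever $S(w)\cap O$ contains exactly one centre and that centre lies in $S_0(w)$. This has probability at least $\mu(S_0(w)\cap O)e^{-9}$. Hence $\mathbb E\Phi\ge2p_0$.

Adding a centre $b$ changes $\Phi$ by at most $\pi(b)=\mathbf 1_O(b)\,\mathbb P(b\in S(\sqrt t\,G))$, and $\int\pi\,d\mu\le9$. To bound $\pi$, take $b\in O$ and $p\in\{x,y\}$, and split $w=\sqrt t\,G$ along and orthogonally to $p-b$. Outside an event of probability $d^{-4}+e^{-cd}$, we have $w_\parallel\ge-80L/d$ and $|w_\perp|^2\ge200L/d$. In that case
$$|p+w-b|^2\ge\Big(1-\frac1d-\frac{80L}d\Big)^2+\frac{200L}d>s_0+\frac4d.$$
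Thus $\pi\le d^{-3}$ and $\int\pi^2d\mu\le9d^{-3}$.

Wu's inequality [13, Proposition 3.1] concerns an integrable Poisson functional whose add-one differences are at most $\beta$ and have squared $L^2(\mu)$-norm at most $v$. It states that the functional exceeds its mean by $s$ with probability at most $\exp(-\frac s{2\beta}\log(1+\beta s/v))$. Applied to $-\Phi$, it gives $\mathbb P(\Phi<p_0)\le e^{-cd^3}$. So, with probability $1-o(1)$, we have $\Phi\ge p_0$ at all net points.

Now take arbitrary parameters with $q(x),q(y)\ge1$. For the nearest net point we have $A\subset O$. On $\{|G|\le2\sqrt d\}$, passing from the net point to the actual parameters changes the quantities defining favourability by $O(d^{-5/2})$. This proves property 3.

*Property 4.* Let $W$ be a Brownian motion independent of $A$. Outside an event of probability $e^{-cd}$, we have $|W(8/d)|>2$, and $W$ oscillates by at most $1/d$ on each interval $[jd^{-4},(j+1)d^{-4}]$ with $0\le j<8d^3$. Suppose this holds and that, for some $x\in F$, the path $x+W$ meets $\{q\le1\}$ before leaving the unit ball. Then $|x_*+W(jd^{-4})-a|\le1+2/d$ for some such $j$ and some $a\in A$.

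The expected number of these pairs $(j,a)$ is at most $8e^2d^{-2}$. By Markov's inequality, the conditional hitting probability given $A$ is at most $1/d$, with probability $1-O(1/d)$. Since time $0$ is included, this also forces $q>1$ on $F$. ∎

***Proof of Lemma 2.6.*** Put $\mathbf e=z/|z|$ and $\zeta=\zeta(z)$. Let $\sigma=KL/d$, with an absolute $K\ge40$ chosen below. We use the norm $\|\cdot\|=\max\{\|\cdot\|_{x,\sigma},\|\cdot\|_{y,\sigma}\}$, for which $\ell\le2C_0\sqrt{d/\sigma}$.

**Step I (three events).** Let $t_1=16\bar r^2/d$. Call $t\in[t_0,2t_0)$ *good* if $W(t)$ is $\frac12$-favourable and
$$|W(t)-W(t-t_1)|>2\bar r,\qquad\sup_{0\le s\le t_1}\|W(t)-W(t-s)\|\le d^{-1/4}.$$
The first displayed condition fails with probability $\mathbb P(|G|\le\sqrt d/2)=o(1)$. By Lemma 2.2, the second fails with probability $O(d^{-1/4}\sqrt L)$. So each $t$ is good with probability at least $p_0/2$. Consequently the event $\Omega_1$ that the good times have Lebesgue measure at least $p_0t_0/4$ has probability at least $p_0/4$.

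Let $\Omega_2=\{\sup_{t\le2t_0}\|W(t)\|\le1/4\}$. By Lemma 2.2, $\mathbb P(\Omega_2^c)\le8C_0\sqrt{800/K}$. Fix $K$ so that this is at most $p_0/16$.

Set $\theta=\zeta/(8\sigma\sqrt d)$ and $v=\kappa\zeta^2/L$. Let $\Omega_3$ be the event that $\|Z_n-z\|\le\theta$ for every $n$ with $\sum_{k<n}\delta_k^2\le v$. By Lemma 2.2, $\mathbb P(\Omega_3^c)\le32C_0\sqrt{\kappa K}$. Fix $\kappa$ so that this is at most $p_0/16$. We have $\theta\le1/4$ and $\sqrt\sigma\,\theta\le\zeta$, and therefore
$$\|Z_n-z\|\le\theta\quad\Longrightarrow\quad\zeta(Z_n)\le2\zeta.\tag{3.2}$$

The event $\Omega_1\cap\Omega_2\cap\Omega_3$ has probability at least $p_0/8$. We work on it, and assume that $\nu<\infty$ and that both walks are in $\mathcal K$ for $n<\nu$.

If $\sum_{k<\nu}\delta_k^2>v$, apply (3.2) up to the term at which the sum first exceeds $v$. This gives $I_\nu\ge\kappa/(4L)$. It remains to treat the opposite case, in which $\|Z_n-z\|\le\theta$ for all $n\le\nu$.

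**Step II (each good time forces a difference of radii).** Let $t$ be good, choose $n<\nu$ with $\tau_n\le t<\tau_{n+1}$, and put $w=W(\tau_n)$. During one step the path stays in a ball of radius at most $\bar r$, so $\tau_n>t-t_1$. Hence $\|w-W(t)\|\le d^{-1/4}$. Also $|w-W(t)|\le\bar r=o(d^{-1/2})$.

Express the two distance thresholds of favourability in terms of the functions $h_a$ at $p=x$ and $p=y$. Both are at most $2\sigma$, because $q(x),q(y)\ge1$. By Lemma 2.1, replacing $W(t)$ by $w$ moves these thresholds by at most $8\sigma d^{-1/4}=o(1/d)$. Thus $w$ is $1$-favourable, with some centre $a$. For this $a$ and every $b\ne a$,
$$|y+w-a|^2\ge|x+w-a|^2+\frac{2|z|}{\sqrt d},\qquad|y+w-b|^2\ge|x+w-a|^2+\frac2d.$$
It follows that $q(y+w)-q(x+w)\ge2\zeta/\sqrt d$.

We have $X_n=x+w$ and $X_n'=y+w+(Z_n-z)$. Lemma 2.1 at $p=y$ now gives
$$q(X_n')-q(X_n)\ge\frac{2\zeta}{\sqrt d}-8\sigma\theta=\frac\zeta{\sqrt d}.$$
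Since $r=\sqrt q-1\le\bar r$ at both points, $\delta_n\ge\zeta/(3\sqrt d)$. By (3.2), this step contributes at least $1/(36d)$ to $I_\nu$.

The good times belonging to step $n$ lie in $[\tau_n,\tau_n+t_1]$. So there are at least $p_0t_0/(4t_1)=p_0d/(16L)$ such steps, and $I_\nu\ge c/L$. ∎

***Proof of Proposition 2.7.*** Let $T$ be the first $n$ at which one of the walks is outside $\mathcal K$ or $\sum_{k\le n}r(X_k)^2>1/256$. Put $Q=\mathbb E\sum_{n<T}\delta_n^2$. The first two steps prove that $Q\ge c/L^2$, and in them we may assume $Q\le1/L^2$.

**Step I (many blocks fit before $T$).** Define $\nu_0=0$ and $\nu_j=\inf\{n:\tau_n\ge\tau_{\nu_{j-1}}+2t_0\}$. Let $J=\lfloor c_1d/L\rfloor$. At any instant, the expected time needed to finish the current step is at most $\bar r^2/d\le t_0$. So by (2.2),
$$\mathbb E\sum_{n<\nu_J}r(X_n)^2\le3dJt_0\le1200c_1.$$
Fix $c_1$ small. By the inequalities of Markov and Doob, with probability at least $9/10$,
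$$\sum_{n<\nu_J}r(X_n)^2\le\frac1{512},\qquad\sup_{n\le\nu_J}\big(|X_n-x|\vee\sqrt d\,|X_{n,1}-x_1|\big)\le\frac1{10}.$$
Since $Q\le L^{-2}$ and $|z|\le2d^{-2}$, Doob's inequality also gives $\sup_{n\le T}(|Z_n|\vee\sqrt d\,|Z_{n,1}|)\le1/10$ with probability $1-o(1)$. By property 4, $X_\infty\in\partial\mathcal E$ with probability $1-o(1)$.

Suppose all these events occur. Then $X_n\in\mathcal K$ for $n\le\nu_J$, whereas $X_\infty\notin\mathcal K$, so $\nu_J<\infty$. Moreover $T>\nu_J$, since otherwise the bounds above would exclude each of the conditions defining $T$ at time $T$.

By the Markov property, the number of blocks $j\le J$ in which one of the alternatives of Lemma 2.6 occurs stochastically dominates a binomial variable with parameters $J,p_0/8$. Here a block with $\nu_j=\infty$ counts under the first alternative. On the preceding events only the third alternative is possible. Thus $I_T\ge cJ/L$ with probability at least $1/2$, and
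$$\mathbb EI_T\ge cd/L^2.$$

**Step II (growth of the separation).** Let $\psi(z)=\log|z|+d|z|^2$. Since $\zeta(z)^{-2}=\max\{|z|^{-2},d\}$, Lemma 2.3 shows that $\psi(Z_n)-I_n/24$ is a submartingale. Stop it at $T\wedge n$, use $|Z_n|\le2$ and (2.2), and let $n\to\infty$. We obtain
$$dQ\ge\tfrac1{24}\mathbb EI_T-\log(2/|z|).$$
If the constant in the hypothesis on $|z|$ is small enough, this gives $Q\ge c/L^2$.

**Step III (detection by $u_0$).** The process $u_0(X_n')-u_0(X_n)$ is a bounded martingale. Its increment is the sum of a linear and an even function of $U_{n+1}$, and these are orthogonal. We have $\partial_1u_0=-(d-1)x_1$. So for $n<T$, the conditional variance of the increment is at least
$$\frac{(d-1)^2}d\big(\delta_nX_{n,1}'+r(X_n)Z_{n,1}\big)^2\ge\frac{\delta_n^2}{64}-\frac d2\,r(X_n)^2Z_{n,1}^2.$$
Here we used $(s+t)^2\ge s^2/2-t^2$ and $\sqrt d\,X_{n,1}'\ge1/4$.

By definition of $T$, $\sum_{n<T}r(X_n)^2\le1/256$. By Doob's inequality and (2.2), $\mathbb E\sup_{n\le T}dZ_{n,1}^2\le4(Q+d|z|^2)$. The variance in the statement is therefore at least
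$$\frac Q{64}-\frac{Q+d|z|^2}{128}\ge\frac Q{128}-\frac1{32d^3}\ge\frac c{L^2}.\qquad∎$$

***Proof of Theorem 2.8.*** For $x\in F$, the variable $u_0(X_\infty^x)-g(X_\infty^x)$ lies in $[0,1/2]$. By property 4, it vanishes with probability at least $1-1/d$. Hence
$$u(x_*)\ge u_0(x_*)-\frac1{2d}\ge\frac38-\frac1{2d}.$$
For any radius $0\le\widetilde r\le r$ we have $u_M(x_*)\le1/(4d)+M\bar r^2$. In the stated range $M\bar r^2\le1/10$, which proves the first assertion.

For the second, let
$$b=\sup_F(u-u_M)=\sup_{x\in F}\mathbb E|X_\infty^x-X_M^x|^2.$$
By Jensen's inequality the expected error is at least $b$. We may therefore assume $b\le c_2/L^2$, with $c_2$ a small absolute constant. For $x\in F$, the $L^2(\mathbb P)$-distance between $u_0(X_\infty^x)$ and $g(X_M^x)$ is at most $d^{-1/2}/2+2\sqrt b$. So Proposition 2.7 gives
$$\operatorname{Var}\big(\xi_M(x)-\xi_M(y)\big)\ge c/L^2\qquad(x,y\in F,\ |x-y|\ge e^{-cd/L^2}).$$
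By a volume comparison, $F$ contains at least $(d^{-2}e^{cd/L^2})^d\ge e^{c'd^2/L^2}$ points with this separation. Apply Lemma 2.4 with $\varepsilon=c/L$ and $H=c'd^2/L^2$. ∎

### 3.3. Proofs for Subsection 2.3

Here we take $A=\{a:B(a,1)\cap D=\emptyset\}$. The exterior ball condition gives $\operatorname{dist}(\cdot,A)=1+r$ on $\overline D$, that is, $q-1=r(2+r)$.

***Proof of Lemma 2.9.*** The identity for $PV_2$ follows from (2.2). The functions $\varphi_a=1-|\cdot-a|^{2-d}$ are harmonic near $\overline D$, and $V_1^2=\min_{a\in A}\varphi_a$.

Fix $x\in D$ and a nearest $a\in A$. On $\overline D$ we have $1\le|\cdot-a|\le1+2\Lambda$. Since $d\ge4$, this implies $|\cdot-a|^2-1\le C\varphi_a$ there. Hence
$$V_2(x)=\mathbb E|X_\infty-a|^2-|x-a|^2\le C\,\mathbb E\varphi_a(X_\infty)=CV_1(x)^2.$$

Next put $r=r(x)$ and $\eta=\varphi_a(x+rU)/\varphi_a(x)$. As $\mathbb E\eta=1$,
$$PV_1(x)\le V_1(x)\,\mathbb E\sqrt\eta=V_1(x)\big(1-\tfrac12\mathbb E(\sqrt\eta-1)^2\big).$$
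With probability at least $c$, the component of $U$ along $x-a$ is at least $1/(2\sqrt d)$. In that case $\varphi_a$ increases by at least $(d-2)(1+2r)^{1-d}r/(2\sqrt d)$. Since $\varphi_a(x)\le(d-2)r$, we get $\eta-1\ge e^{-2dr}/(2\sqrt d)$, and the last assertion follows. ∎

***Proof of Proposition 2.10.*** Let $\chi(x)=d^2\,\mathbb E[\tau^x\wedge d^{-2}]\le1$. By the strong Markov property,
$$\chi(x)-P\chi(x)\ge d^2\,\mathbb E[\tau_1;\ \tau^x\le d^{-2}]\ge0.\tag{3.3}$$
Put $V_3=\min\{\chi,2V_1\}$ and $V=V_1+V_2+V_3$. Each $V_i(X_n)$ is a supermartingale, and $V\le CV_1\le C$. Where $r\ge1/d$ we have $V_1\ge1/2$, so $V_3=\chi$ there.

**Step I (one epoch).** Suppose $|z|\le1/(16d)$. We construct a finite stopping time $\nu\ge1$ such that
$$\mathbb EV(X_\nu)\le(1-c/d)V(x),\qquad\max_{n\le\nu}|Z_n|\le Cd\,|z|.\tag{3.4}$$

*Case 1: $r(x)<1/d$.* Take $\nu=1$, and use Lemma 2.9 and (2.1).

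*Case 2: $r(x)\ge1/d$ and $\mathbb P(\tau^x\le d^{-2})\ge1/16$.* Again take $\nu=1$. Doob's inequality gives $\mathbb P(\tau_1\le r(x)^2/(32d))\le1/32$. By (3.3), $V_3(x)-PV_3(x)\ge d\,r(x)^2/1024\ge c/d$, which yields (3.4).

*Case 3: $r(x)\ge1/d$ and $\mathbb P(\tau^x\le d^{-2})<1/16$.* Use the norm $\|\cdot\|=\|\cdot\|_{x,\sigma}$ with $\sigma=q(x)-1\ge2/d$. Then $h_a(w)=|x+w-a|^2-1$ and $c|w|\le\|w\|\le2d|w|$.

We first bound $\ell=\mathbb E\|G\|$. If $|G|^2\le16d$ and $-2\langle G,x-a\rangle>9d\,h_a(0)$ for some $a$, then $h_a(G/d)<0$, so $x+G/d\notin D$. The latter event has probability less than $1/16$, because $G/d$ has the law of $W(d^{-2})$. By Markov's inequality and symmetry,
$$\mathbb P\Big(\sup_a\frac{2|\langle G,x-a\rangle|}{h_a(0)}>9d\Big)\le\frac14.$$
The mean of a seminorm of a centred Gaussian vector is at most an absolute multiple of its median [9, Section 3.1]. Hence $\ell\le Cd$.

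Let $\nu$ be the first $n$ with $\|X_n-x\|>1/4$ or $\|Z_n-z\|>\|z\|$. Note that $\|z\|\le1/8$. For $n<\nu$, Lemma 2.1 gives
$$r(X_n)\ge c\sigma,\qquad|\delta_n|\le\tfrac12|q(X_n')-q(X_n)|\le8\sigma\|z\|\le Cr(X_n)\|z\|.$$
The first inequality shows that $\nu<\infty$ almost surely. Using the second, we apply Lemma 2.2 to both $X$ and $Z$ and get
$$\mathbb P\Big(\sum_{n<\nu}r(X_n)^2\le v\Big)\le C\ell\sqrt{v/d}\le C\sqrt{dv}.$$
Taking $v=c/d$ shows that $V_2(x)-\mathbb EV_2(X_\nu)\ge c/d$. Before time $\nu$ we have $|Z_n|\le C\|z\|\le Cd|z|$, and the last step at most doubles $|Z|$. This proves (3.4).

**Step II (iteration).** Let $\Gamma=Cd\ge16d$ bound the growth factor in (3.4). If $|z|>\Gamma^{-2}$, the assertion is trivial. Otherwise let $J\ge1$ be maximal with $|z|\le\Gamma^{-2J}$. We can then perform $J$ successive epochs, ending at a stopping time $T$ with
$$\max_{n\le T}|Z_n|\le\Gamma^{-J},\qquad\mathbb EV(X_T)\le Ce^{-cJ/d}.$$
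The function $V_1^2$ is $d$-Lipschitz, so $V_2(X_T')\le C(V_1(X_T)+d\,\Gamma^{-J})$. Applying Doob's inequality to each walk after time $T$ gives
$$\mathbb E\sup_n|Z_n|^2\le C\big(\Gamma^{-2J}+\mathbb EV_2(X_T)+\mathbb EV_2(X_T')\big)\le Ce^{-cJ/d}\le C|z|^{c/(dL)}.\qquad∎$$

***Proof of Theorem 2.11.***

**Step I (bias).** Now let $V=V_1+V_2\le CV_1\le C$. By Lemma 2.9, $V-PV\ge cd^{-3/2}V$ where $r\le L/(8d)$. Elsewhere $V-PV\ge r^2\ge cL^2d^{-2}V$. So $PV\le(1-cL^2/d^2)V$ everywhere. The first assertion follows from
$$|u(x)-u_M(x)|\le\Lambda\big(\mathbb EV_2(X_M)\big)^{\alpha/2}+\frac\Lambda d\,\mathbb EV_2(X_M).$$

**Step II (regularity of one sample).** Let $\Sigma=\sum_nr(X_n)^2$. Its terms, and the conditional expectations of its tails, are at most $\Lambda^2$. Iterating Markov's inequality gives $\mathbb P(\Sigma>3j\Lambda^2)\le2^{-j}$. Since $|\xi_M(x)|\le\Lambda+\Lambda\Sigma/d$,
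$$\mathbb Ee^{\lambda|\xi_M(x)|}\le2e^{\Lambda\lambda}\qquad(0\le\lambda\le cd).\tag{3.5}$$
With $Z^*=\max_{n\le M}|Z_n|$,
$$|\xi_M(x)-\xi_M(y)|\le C(Z^*)^\alpha\Big(1+\sum_{n<M}r(X_n)^2\Big)+C\sum_{n<M}|\delta_n|\big(r(X_n)+r(X_n')\big).$$
We bound the expectation by the Cauchy–Schwarz inequality, (2.2) and Proposition 2.10. For a pathwise bound we use $Z^*\le2^M|z|$. With $\beta=c/(dL)$, this gives
$$\mathbb E|\xi_M(x)-\xi_M(y)|\le C|x-y|^\beta,\qquad|\xi_M(x)-\xi_M(y)|\le C4^M|x-y|^\alpha.\tag{3.6}$$

**Step III (chaining).** Put $H=d/\beta$ and $\varepsilon_j=e^{-2^j/\beta}$ for $j\ge0$. Choose $\varepsilon_j$-nets of $D$ with at most $e^{C2^jH}$ points, and nearest-point maps $\pi_j$. The *links* of level $0$ are the variables $\xi_M(\pi_0x)$. Those of level $j\ge1$ are $\xi_M(\pi_jx)-\xi_M(\pi_{j-1}x)$. There are at most $e^{C2^jH}$ links of level $j$, and each such link $\eta$ has $\mathbb E|\eta|\le Ce^{-2^{j-1}}$ by (3.6).

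For $0\le\lambda\le\lambda_j:=c\min\{2^j,d\}$, (3.5) gives
$$\mathbb E\big[\eta^2e^{\lambda|\eta|}\big]\le(\mathbb E|\eta|)^{1/2}\big(\mathbb E[|\eta|^3e^{2\lambda|\eta|}]\big)^{1/2}\le Ce^{-2^{j-3}}=:v_j.$$
Therefore $\mathbb Ee^{\pm\lambda(\eta-\mathbb E\eta)}\le e^{\lambda^2v_j}$. The expected largest deviation of an empirical mean of a level-$j$ link from its expectation is then at most
$$\inf_{0<\lambda\le\lambda_j}\Big(\frac{C2^jH}{N\lambda}+\lambda v_j\Big)\le C\sqrt{\frac{2^jv_jH}N}+\frac{CH}N\max\Big\{1,\frac{2^j}d\Big\}.$$
Stop at the first $j_*$ with $4^M\varepsilon_{j_*}^\alpha\le1/N$, so that $2^{j_*}\le1+C\beta(M+\log N)$. By (3.6), the remaining error is at most $C/N$. Summing over $j\le j_*$ gives
$$\mathbb E\sup_D|u_M-u_M^N|\le C\sqrt{H/N}+C\,\frac{HL+M+\log N}N.$$
The term $(\log N)/N$ is absorbed by the first one, and $H\le Cd^2L$. ∎

### 3.4. Proof for Subsection 2.4

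***Proof of Theorem 2.13.*** Constants now depend on $d$. For bounded $M$, take the unit ball and $x=0$. Then $X_M^0=U_1$, and the expected error at $0$ is at least $c/\sqrt N$. We may therefore assume that $M$ is large.

**Step I (walks in a punctured space).** Consider two walks in $\mathbb R^d$ with radius function $\rho=\operatorname{dist}(\cdot,\mathbb Z^d)$ and with $z\notin\mathbb Z^d$. Almost surely $Z_n\notin\mathbb Z^d$ for all $n$. By periodicity, $\kappa_n:=|\delta_n|/\rho(Z_n)\le1$. We claim that
$$\mathbb E[\kappa_n^2+\kappa_{n+1}^2\mid\mathcal F_n]\ge c,\tag{3.7}$$
$$\mathbb E[\log\rho(Z_{n+1})-\log\rho(Z_n)\mid\mathcal F_n]\ge\kappa_n^2/24-C|\delta_n|.\tag{3.8}$$
It suffices to take $n=0$.

For (3.7), assume by symmetry that $s=\rho(x)\ge\rho(y)$, so $s>0$. For $a,b\in\mathbb Z^d$, the difference $|y+sU-b|^2-|x+sU-a|^2$ is affine in $U$, with gradient of length at least $2s\rho(z)$. Only boundedly many pairs $(a,b)$ can occur as nearest lattice points, and a coordinate of $U$ has bounded density. So with probability at least $1/2$,
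$$|\rho(y+sU)^2-\rho(x+sU)^2|\ge cs\rho(z).$$
Both distances are at most $2s$, and $|X_1'-(y+sU)|=|\delta_0|$. On this event, therefore, $|\delta_0|+|\delta_1|\ge c\rho(z)$. Since $\rho(Z_1)\le2\rho(z)$, this proves (3.7).

If $\rho(z)\le1/4$, the lattice point nearest to $z$ is also nearest to $Z_1$, and (3.8) follows from Lemma 2.3. If $\rho(z)>1/4$, then $\kappa_0^2\le4|\delta_0|$, so it suffices to bound the left side of (3.8) below by $-C|\delta_0|$. For $|\delta_0|\le1/8$ this follows from $\rho(Z_1)\ge(1-4|\delta_0|)\rho(z)$. For $|\delta_0|>1/8$ we have $\mathbb P(\rho(Z_1)\le t)\le Ct$, so the left side is at least $-C\ge-8C|\delta_0|$.

**Step II (a bounded domain).** Let $R=K\sqrt M$ with $K$ large, and let
$$D_0=B(0,R)\setminus\big(\mathbb Z^d\cap B(0,3R/4)\big).$$
Its distance function equals $\rho$ on $B(0,R/2)$. Take $x\ne y$ on the segment $\{te_1:1/4\le t\le1/2\}$. Let $T$ be the minimum of $M$ and the first time either walk leaves $B(0,R/2)$. By Doob's inequality, $\mathbb ET\ge M/2$.

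From (3.7) we get $\mathbb E\sum_{n<T}\kappa_n^2\ge cM-1$. Summing (3.8) then gives
$$C\,\mathbb E\sum_{n<T}|\delta_n|\ge cM-C-\log(1/|z|).$$
Suppose $|z|\ge e^{-c'M}$, with $c'$ small. The Cauchy–Schwarz inequality yields $\mathbb E\sum_{n<T}\delta_n^2\ge cM$. By (2.2), the walks in $D_0$ satisfy $\operatorname{Var}(Z_{M,1})\ge cR^2$.

Replace each puncture by a closed ball of small radius $\eta$. The domain becomes smooth and stays connected. The distance function, extended by zero, changes by at most $\eta$, so each walk moves by at most $2^M\eta$ during the first $M$ steps. For small $\eta$ the variance bound therefore persists.

Finally, rescale by $1/R$. The segment provides $e^{cM}$ starting points to which Lemma 2.4 applies, with $\varepsilon=c$ and $H=cM$. ∎
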